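\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dig}{dig}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\unpack}{unpack}

\title{How Many Outputs Does Convex Learning Need?\\
Tight Reductions from Stochastic Convex Optimization\\ to Vector-valued Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the power of convex linear prediction grows with the number of outputs.
\citet{SK24} converted $d$-dimensional Stochastic Convex Optimization (SCO) into linear prediction with $d+2$ outputs.
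We determine the price of using any number $k\le d$ of outputs. The price is the accuracy $\delta$ to which the prediction problem must be solved in order to recover an $\eps$-optimal point of the SCO problem.
For well-conditioned losses the best possible accuracy is $\delta=\eps^{\Theta(d/k)}$. For general Lipschitz losses and any fixed small $\eps$ it is $\delta=2^{-\Theta(d/k)}$.
First, we show that no reduction does better, whatever its features, losses and decoder. In particular, $k+1$ outputs are strictly more powerful than $k$ for every $k\ge4$.
Second, we attain these bounds by compiling an iterative algorithm with a $d$-dimensional state into a single convex problem with only $k$ outputs.
Thus outputs and bits of precision can be traded for each other, over the whole range between linear models and general SCO.
\end{abstract}

\section{Introduction}

A standard way to solve a learning problem is to choose features and a convex loss, and then call a solver for linear prediction. The solver minimizes the expectation of
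\[
    W~\mapsto~\ell(Wx)
\]
over matrices $W\in\R^{k\times m}$ of bounded Frobenius norm, where $x\in\R^m$ is a feature vector and $\ell$ is convex and Lipschitz. This is \emph{vector-valued prediction} (VVP) with $k$ outputs. With one output it covers generalized linear models and, since $m$ is unrestricted, kernel methods. With more outputs it covers multiclass and structured prediction.

\citet{SK24} proposed to view $k$ as a scale that runs from linear models to general Stochastic Convex Optimization (SCO). They gave two pieces of evidence. Empirical risk minimization (ERM) has sample complexity $\widetilde\Theta(k/\eps^2)$ in VVP, and every $d$-dimensional SCO problem can be converted to a VVP problem with $d+2$ outputs.

These results leave open whether more outputs let us solve more problems. The first concerns one algorithm, and stochastic gradient descent needs only $O(1/\eps^2)$ examples for every $k$. The second shows that about $d$ outputs are enough. It does not exclude that, with suitable features, a single output is enough too. In this paper we determine how well $k$ outputs can simulate $d$ dimensions.

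\subsection{Our contributions}

We consider reductions that turn each SCO example into a prediction example, and turn every $\delta$-optimal matrix back into an $\eps$-optimal point. The features, their dimension, the convex losses and the decoder are all arbitrary. A black-box solver needs about $1/\delta^2$ examples, so $\delta$ measures the cost of the reduction. We prove the following.

\begin{enumerate}[label=(\roman*)]
\item Every reduction from $d$-dimensional SCO to $k\le d$ outputs has $\delta\le\eps^{\Omega(d/k)}$, even for smooth and strongly convex losses (Theorem~\ref{thm:lower}). For fixed $d$ the bound sharpens to $\delta=\widetilde O(\eps^{d/\max\{k,4\}})$. Hence, for $d\ge5$, the accuracy can be preserved up to a constant factor if and only if $k\ge d$.

\item For every $k\le d$ there is a reduction with $\delta=\eps^{O(d/k)}$ for well-conditioned losses, and one with $\delta=2^{-O_\eps(d/k)}$ for all convex Lipschitz losses (Theorem~\ref{thm:upper}). Both come from a general transformation. It takes a stable iterative algorithm that sees the data through averages, and produces one convex prediction problem whose near-minimizers all reveal a run of the algorithm (Theorem~\ref{thm:compile}). The algorithm need not be solving a convex problem.
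\end{enumerate}

For well-conditioned losses, the two results say that the best reduction satisfies
\[
    k\log(1/\delta)=\Theta\big(d\log(1/\eps)\big)
\]
with absolute constants, for all $1\le k\le d$ and all small $\eps$.
For Lipschitz losses, they show that the $\Theta(d)$ outputs of \citet{SK24} are necessary if the cost is to be polynomial in both $d$ and $1/\eps$. At a fixed small $\eps$ fewer suffice. With $d/100$ outputs the cost is independent of the dimension. A cost polynomial in $d$ is possible exactly when $k=\Omega(d/\log d)$. Linear models, with any features, cost $2^{\Theta(d)}$.

Two gaps remain. For Lipschitz losses the coefficient of $d/k$ in $\log(1/\delta)$ is only located between $\Omega(\log(1/\eps))$ and $O(\eps^{-9})$. We also do not separate the cases $k=1,2,3,4$ from one another. All the results concern expressive power, and we do not restrict the running time of a reduction.

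\subsection{Additional related work}

\paragraph{Vector-valued prediction and SCO.}
ERM can fail in SCO when the dimension is large \citep{SSSS10,Fel16,BL26}. For VVP, \citet{Mau16} proved an $O(k/\eps^2)$ uniform convergence bound, \citet{MS23} showed that some dependence on $k$ is needed, and \citet{SK24} showed that the linear dependence is tight. The last of these is the work closest to ours. We reuse its device of selecting a loss by a maximum. We know of no earlier lower bound on $k$ for reductions with unrestricted features.

\paragraph{Limits of reductions to convex problems.}
Our definition of a reduction is adapted from \citet{CMW24}, who use topological arguments to bound the dimension needed to reduce classification to SCO. Such bounds count all $km$ parameters, so they do not constrain $k$. Bounds on the prediction dimension of convex surrogates \citep{RA16,FFW21} correspond to the case $m=1$. Counting arguments against embeddings into large-margin halfspaces go back to \citet{BES02}, and Lemma~\ref{lem:dual}(b) is an argument of that kind.

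\paragraph{Superpositions of functions.}
The two halves of this paper parallel two classical answers to Hilbert's thirteenth problem. \citet{Vit54} showed that smooth functions of many variables are in general not superpositions of equally smooth functions of fewer variables, a fact explained by metric entropy. \citet{Kol57} showed that continuous superpositions always exist. We borrow Kolmogorov's idea of packing coordinates by shifted staircase functions, in an approximate form as in \citet{Kur92}. Our setting adds three requirements. The functions must be convex, they can only be added and not composed, and the point to be packed is the unknown minimizer of an expectation.

\paragraph{Simulating algorithms by optimization.}
\citet{FGV17} solve SCO by statistical queries, and Theorem~\ref{thm:compile} goes in the opposite direction. \citet{AKMSS21} simulate statistical query algorithms along the gradient descent trajectory of a non-convex model. Here the objective is convex and the solver is arbitrary. We also use sup-convolution \citep{LL86}, flattening of vectors by a random frame \citep{LV10}, and the coding of converging iterates by a few new bits per round \citep{TL87}.

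\section{Problem Setup and Basic Definitions}

\paragraph{Notations.}
We write $\B^d$ for the Euclidean unit ball, $v[i]$ for the $i$th entry of $v$, and $[n]=\{1,\dots,n\}$. For a vector or matrix $v$, $|v|$ is the root mean square of its entries, and $u\cdot v$ is the corresponding normalized inner product. The map $\clip$ projects each entry to $[-1,1]$. The letters $c,C$ and the $O(\cdot)$ notation stand for absolute constants unless subscripted. All maps are assumed measurable.

\paragraph{Vector-valued prediction.}
An example with $k$ outputs is a pair $(x,\ell)$, where $x\in\B^m$ and $\ell:\B^k\to\R$ is convex and $1$-Lipschitz. A distribution over examples defines the population loss
\[
    L(W)=\E[\ell(Wx)],\qquad W\in\R^{k\times m},\quad \|W\|_F\le1 .
\]
A \emph{$\delta$-minimizer} is a feasible $W$ with $L(W)\le\min L+\delta$.

Here the loss may vary between examples, as it does when there are labels. \citet{SK24} instead use one loss and a ball centered at a reference matrix $W_0$. This is the special case with losses $u\mapsto\ell(W_0x+u)$, so our lower bounds apply to it. Our reductions can also be put in that form, using one more output (Lemma~\ref{lem:labels}).

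\paragraph{Stochastic Convex Optimization.}
A \emph{learning problem} consists of an instance set $Z$ and a set $\Sol(\D)$ of acceptable answers for each distribution $\D$ on $Z$. In $\mathrm{SCO}(d,\eps)$, the instances $z$ index all convex $1$-Lipschitz functions $f(\cdot,z)$ on $\B^d$, and
\[
    \Sol(\D)=\{w\in\B^d: F(w)\le\min F+\eps\},\qquad F(w)=\E_{z\sim\D}f(w,z).
\]
The \emph{well-conditioned} problem further requires $\frac14I\preceq\nabla^2f(w,z)\preceq I$.

\paragraph{Reductions.}
A \emph{reduction to $k$ outputs with accuracy $\delta$} consists of a dimension $m$, a randomized \emph{encoder} $z\mapsto(x,\ell)$, and a \emph{decoder} from matrices to answers. Applying the encoder to $z\sim\D$ gives a population loss $L_\D$. The reduction is \emph{correct on $\D$} if every $\delta$-minimizer of $L_\D$ is decoded into $\Sol(\D)$. The three components may depend on a shared random seed. We require that, for every $\D$, the reduction is correct on $\D$ with probability at least $2/3$ over the seed.

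Taking $x=1$ and $\ell=f(\cdot,z)$ reduces $\mathrm{SCO}(d,\eps)$ to $d$ outputs with $\delta=\eps$. This is the embedding behind the conversion of \citet{SK24}, who apply it to a finite sample. We give the encoder one example at a time because an encoder that saw a whole sample could solve the problem itself.

\section{Lower Bound on the Number of Outputs}\label{sec:lower}

Our first result limits what a reduction to fewer than $d$ outputs can achieve.

\begin{theorem}\label{thm:lower}
There are constants $c,\eps_0>0$ such that for all $1\le k\le d$ and $\eps\le\eps_0$, every reduction from well-conditioned $\mathrm{SCO}(d,\eps)$ to $k$ outputs has accuracy
\[
    \delta\le\eps^{cd/k}
    \qquad\text{and}\qquad
    \delta\le C_d\,\eps^{d/\max\{k,4\}}\log(1/\eps).
\]
The first bound holds even if $Z$ is restricted to a suitable set of $\eps^{-O(d)}$ losses.
\end{theorem}

Since $(k+1)$-dimensional SCO is itself a prediction problem with $k+1$ outputs, the second bound gives a strict hierarchy: for $k\ge4$, removing one output forces $\delta=\widetilde O(\eps^{1+1/k})$. The last sentence of the theorem shows that the obstacle is present even when each example has only $O(d\log(1/\eps))$ bits.

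The proof uses a Rademacher complexity in which models and examples exchange roles. For a distribution $\nu$ on $\{\pm1\}^N$, let
\[
    R_k(\nu)=\sup_{m,\,W_1,\dots,W_N}\ \E_{y\sim\nu}\ \sup_{(x,\ell)}\Big|\frac1N\sum_{i=1}^Ny[i]\,\ell(W_ix)\Big| .
\]
Here the $W_i$ are feasible matrices, and $(x,\ell)$ ranges over examples with $k$ outputs and $\ell(0)=0$.

\begin{lemma}\label{lem:dual}
Let $N\ge2$ and $k\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $\nu$ is uniform on $\{\pm1\}^N$, then $R_k(\nu)\le C_kN^{-2/\max\{k,4\}}\log N$.
\item There is a symmetric $\nu$, supported on at most $2N$ points, with $R_k(\nu)\le CN^{-1/(k+5)}$.
\end{enumerate}
\end{lemma}

The lemma follows from covering arguments, given in Appendix~\ref{app:lower}.

We first describe the hard problem. It has two kinds of examples. One kind pulls the solution toward one of $N\approx\eps^{-d/2}$ locations. The other stores a sign at every location, in a small bump. A good solution must reveal the sign at the selected location. The difficulty is that we know nothing about how a reduction represents solutions, and its optimal matrix may depend on the whole table of signs. We remove this dependence by averaging over all tables that agree at the selected location. This yields two fixed matrices per location, and the encoded tables must distinguish between them according to the stored sign.

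\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[1,\infty)$. Let $\psi(v)=c_0\,v[1]\,\chi(\|v\|^2)$, where $c_0\in(0,1]$ is an absolute constant chosen so that $|\psi|$, $\|\nabla\psi\|$ and $\|\nabla^2\psi\|_{\rm op}$ are at most $1$. Put $\rho=9\sqrt\eps/c_0$ and $N=\lceil(4\rho)^{-d}\rceil$. By a volume argument there are points $a_1,\dots,a_N\in\frac12\B^d$ at pairwise distance at least $2\rho$. For $i\in[N]$ and $y\in\{\pm1\}^N$ define
\[
    f(w,i)=\tfrac14\|w\|^2-\langle a_i,w\rangle,\qquad
    f(w,y)=\tfrac14\|w\|^2-\frac{\rho^2}4\sum_{j=1}^Ny[j]\,\psi\Big(\frac{w-a_j}\rho\Big).
\]
The bumps do not overlap, so these losses are $1$-Lipschitz and well-conditioned.

Let $\nu$ be a symmetric distribution on $\{\pm1\}^N$. For $\sigma\in\{\pm1\}$, let $\D_{i,\sigma}$ output $i$ with probability $\frac12$, and otherwise output $y\sim\nu$ conditioned on $y[i]=\sigma$. Up to an additive constant, its population loss is
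\[
    F(w)=\tfrac14\|w-a_i\|^2-\frac{\rho^2}8\sum_j\bar y[j]\,\psi\Big(\frac{w-a_j}\rho\Big),
    \qquad \bar y\in[-1,1]^N,\quad \bar y[i]=\sigma .
\]
This is nonnegative if $\|w-a_i\|\ge\rho$. It is also nonnegative if $\|w-a_i\|<\rho$ and $\sigma(w-a_i)[1]\le0$. At $w=a_i+\sigma(c_0\rho/4)e_1$ it equals $-c_0^2\rho^2/64<-\eps$. So every $w\in\Sol(\D_{i,\sigma})$ has $\sigma(w-a_i)[1]>0$, and
\begin{equation}\label{eq:disjoint}
    \Sol(\D_{i,+})\cap\Sol(\D_{i,-})=\emptyset .
\end{equation}

Fix a reduction and its seed. Subtracting constants, we may assume that $\ell(0)=0$ for every emitted loss. Let $L_y(W)$ be the expectation of $\ell(Wx)$ when the encoder is applied to $y$. Let $L_{i,\sigma}=L_{\D_{i,\sigma}}$, and let $W_i^\sigma$ minimize it. Define
\[
    \Gamma_i=\big(L_{i,+}(W_i^-)-L_{i,+}(W_i^+)\big)+\big(L_{i,-}(W_i^+)-L_{i,-}(W_i^-)\big)\ \ge0 .
\]
If the reduction is correct on both $\D_{i,+}$ and $\D_{i,-}$, then by \eqref{eq:disjoint} no matrix is a $\delta$-minimizer of both losses, and $\Gamma_i>2\delta$. This happens with probability at least $1/3$, so the expectation of $\Gamma_i$ over the seed is at least $2\delta/3$.

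On the other hand, $y[i]$ is unbiased, so $L_{i,+}-L_{i,-}=\E_{y\sim\nu}[y[i]L_y]$. Therefore, for every seed,
\[
    \frac1N\sum_i\Gamma_i=\E_{y\sim\nu}\frac1N\sum_iy[i]\big(L_y(W_i^-)-L_y(W_i^+)\big)\le2R_k(\nu).
\]
The inequality holds because the $W_i^\sigma$ do not depend on $y$, and $L_y$ is an average of functions $W\mapsto\ell(Wx)$. We conclude that $\delta\le3R_k(\nu)$.

We have $N\ge(c_1/\eps)^{d/2}$ for an absolute constant $c_1$, and $\log N=O(d\log(1/\eps))$. Lemma~\ref{lem:dual}(a) gives the second bound. Lemma~\ref{lem:dual}(b) gives $\delta\le3C(\eps/c_1)^{d/(12k)}$, using only $3N$ losses. Since $d\ge k$, this is at most $\eps^{d/(24k)}$ once $\eps_0$ is small enough.
\end{proof}

\section{Black-box Transformation to Fewer Outputs}\label{sec:upper}

Our second result shows that the exponent $d/k$ can be attained.

\begin{theorem}\label{thm:upper}
For all $d,k\ge1$ and $\eps\le\frac12$ there are reductions to $k$ outputs
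\begin{enumerate}[label=(\alph*)]
\item from well-conditioned $\mathrm{SCO}(d,\eps)$, with accuracy $\delta=\eps^{C\lceil d/k\rceil}$;
\item from $\mathrm{SCO}(d,\eps)$, with accuracy $\delta=2^{-C\eps^{-9}\lceil d/k\rceil}$.
\end{enumerate}
Both use no shared seed and are correct on every distribution.
\end{theorem}

\subsection{The transformation}

An \emph{averaging algorithm} with width $b$, $T$ rounds and resolution $K\ge2$ is given by maps $g_t:\R^b\times Z\to\B^b$ that are $K$-Lipschitz in the first argument, and by tolerances $1=\tau_0\ge\tau_1\ge\dots\ge\tau_T$ with $\tau_t\ge\tau_{t-1}/K$. A \emph{run} on $\D$ is any sequence $w_0=0,w_1,\dots,w_T$ with
\[
    \big\|w_t-\E_{z\sim\D}\,g_t(w_{t-1},z)\big\|\le\tau_t\qquad\text{for all }t\in[T].
\]
The algorithm \emph{solves} a learning problem if, for every $\D$, every run satisfies $\|w_t-w_{t-1}\|\le K\tau_t$ for all $t$, and a fixed output map sends every run into $\Sol(\D)$.

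\begin{theorem}\label{thm:compile}
Suppose that a learning problem is solved by an averaging algorithm with width $b$, $T$ rounds and resolution $K$. Then for every $k\ge1$ it has a reduction to $k$ outputs, with no shared seed, whose accuracy is $\delta=K^{-CK^2T\lceil b/k\rceil}$.
\end{theorem}

Theorem~\ref{thm:upper} follows by applying this to two standard gradient methods (Appendix~\ref{app:upper}). Before the proof, we explain its three ideas.

First, an iteration feeds one iterate into a nonlinear map to get the next, and this relation is not convex. We store all the steps in $W$ and give later steps much smaller weights. From the viewpoint of a later step, the earlier ones are then nearly fixed. So we may add a large quadratic in the earlier variables, which makes the loss convex and barely affects the solution.

Second, a loss sees only $k$ numbers, while $g_t$ depends on $b$ numbers. We therefore round the state and pack about $b/k$ coordinates into the digits of each output. Rounding is discontinuous, so we smooth it and average over shifts of the grid. Only a small fraction of the coordinates is then damaged, which is harmless in Euclidean norm. This is why the cost depends on $b$ only through $b/k$.

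Third, packing the state afresh to precision $\eps$ would cost a factor $\eps^{b/k}$ in each round. Instead, each round appends a few digits in the least significant places. We also cancel the cross terms of the quadratic, which would couple the new digits to the old ones. Then a variable influences a later one by a factor that is exponential only in the number of rounds between them, and geometric weights suffice.

The first and third ideas are captured by a lemma about circuits, which we prove next.

\subsection{From circuits to convex losses}

A \emph{circuit} with $p$ rows, scale $X\ge5$ and height $H$ has a set $\Theta$ of at most $X^H$ \emph{shifts} and a directed bipartite graph on at most $X^H$ nodes. The two sides are called \emph{step nodes} and \emph{digit nodes}. We require the following.
\begin{itemize}
\item Each node $v$ has a height $h_v\in[H]$. Each edge $u\to v$ has a \emph{gap} $h_v-h_u\ge1$ and a coefficient $\lambda_{vu}$ with $|\lambda_{vu}|\le X^{h_v-h_u}$.
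\item For every $e\ge1$, each node touches at most $X^e$ edges of gap $e$. Each node $v$ has an \emph{age} $a_v\in[H]$ that is at most the gap of every edge touching it.
\item Each node has a \emph{gate} $G_v:\R^p\times\Theta\times Z\to\R^p$ that is $1$-Lipschitz in its first argument and satisfies $|G_v(0,\theta,z)|\le X^H$.
\end{itemize}
An \emph{assignment} gives each node a function $V_v:\Theta\to[-1,1]^p$, which must be constant if $v$ is a step node. Throughout, $\theta$ is uniform on $\Theta$, and for a function of $\theta$ we write $|V|^2=\E_\theta|V(\theta)|^2$. The \emph{input} and the \emph{intended value} of $v$ are
\[
    \phi_v(\theta)=\sum_{u\to v}\lambda_{vu}V_u(\theta),\qquad
    V_v^*(\theta)=\clip\big(\E\,G_v(\phi_v(\theta),\theta,z)\big).
\]
The expectation is over $z\sim\D$, and also over $\theta$ if $v$ is a step node.

\begin{lemma}\label{lem:circuit}
For every circuit there are an encoder with $2p$ outputs, a map from matrices to assignments, and $\delta=X^{-O(H)}$ with the following property. For every $\D$, each $\delta$-minimizer of $L_\D$ is mapped to an assignment with $|V_v-V_v^*|\le X^{-a_v}$ for all nodes $v$.
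\end{lemma}

\begin{proof}
\emph{The objective.} Let $B_v=X^{3a_v}$. For $\phi,y\in\R^p$ define
\[
    \ell_v(\phi,y;\theta,z)=\tfrac12|y|^2+\sup_{\alpha\in\R^p}\Big\{-G_v(\alpha,\theta,z)\cdot y+B_v\big(2\alpha\cdot\phi-|\alpha|^2\big)\Big\}.
\]
The supremum is over affine functions, so $\ell_v$ is jointly convex in $(\phi,y)$. Since $2\alpha\cdot\phi-|\alpha|^2=|\phi|^2-|\alpha-\phi|^2$ and $G_v$ is $1$-Lipschitz,
\begin{equation}\label{eq:supconv}
    \ell_v=\tfrac12|y|^2-G_v(\phi,\theta,z)\cdot y+B_v|\phi|^2+\eta,\qquad
    0\le\eta\le\sup_{s\ge0}\{s|y|-B_vs^2\}=\frac{|y|^2}{4B_v}.
\end{equation}
To cancel the cross terms in $|\phi_v|^2$, let
\[
    q_v(\theta)=B_v\Big(\sum_{u\to v}X^{4(h_v-h_u)}|V_u(\theta)|^2-|\phi_v(\theta)|^2\Big).
\]
We have $\sum_u\lambda_{vu}^2X^{-4(h_v-h_u)}\le\sum_{e\ge1}X^{-e}\le1$. By Cauchy--Schwarz, the matrix of coefficients of $V_u\cdot V_{u'}$ in $q_v$ is positive semidefinite. Hence $q_v(\theta)$ is a sum of at most $X^H$ terms of the form $|\sum_{u\to v}\beta_uV_u(\theta)|^2$, with $|\beta_u|\le X^{O(H)}$.

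Put $J_v=\E_{\theta,z}[\ell_v(\phi_v(\theta),V_v(\theta);\theta,z)+q_v(\theta)]$ and $J=\sum_vX^{-12h_v}J_v$. By \eqref{eq:supconv}, on assignments,
\begin{equation}\label{eq:Jv}
    J_v=\tfrac12|V_v|^2-\E\big[G_v(\phi_v(\theta),\theta,z)\cdot V_v(\theta)\big]+B_v\sum_{u\to v}X^{4(h_v-h_u)}|V_u|^2+\eta_v ,
\end{equation}
where $0\le\eta_v\le\frac14X^{-3a_v}$.

\emph{Its near-minimizers.} Let $V$ minimize $J$ over assignments to within $X^{-15H}$. Fix a node $u$ and replace $V_u$ by $V_u^*$, leaving the other nodes unchanged. The first two terms of $J_u$ in \eqref{eq:Jv} are $1$-strongly convex in $V_u$, and $V_u^*$ minimizes them over the allowed values. So $J_u$ drops by at least $\frac12|V_u-V_u^*|^2-\frac14X^{-3a_u}$.

The only other terms that change are the $J_v$ with $u\to v$. If this edge has gap $e$, then $a_v\le e$, and by \eqref{eq:Jv} the change is at most $2X^e+X^{3e}X^{4e}+1\le2X^{7e}$. All these gaps are at least $a_u$. Dividing by the weight of $u$, we get
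\[
    \tfrac12|V_u-V_u^*|^2\le\tfrac14X^{-3a_u}+\sum_{e\ge a_u}X^e\cdot X^{-12e}\cdot2X^{7e}+X^{-3H}\le\tfrac94X^{-3a_u}.
\]
As $X\ge5$, this gives $|V_u-V_u^*|\le X^{-a_u}$.

\emph{Writing $J$ as a prediction problem.} Store an assignment in a $2p\times m$ matrix. Each step node gets one column, with its value in the top $p$ rows. Each digit node gets one column per shift, with its value in the bottom $p$ rows. All other entries are zero. Dividing by $\sqrt{pm}$ gives a matrix $W$ with $\|W\|_F\le1$. These matrices form a product $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_m$ of boxes, one for each column, and $m\le X^{2H}$.

A node and its parents occupy different halves of the rows. So, for each $v$ and $\theta$, the vectors $\phi_v(\theta)$ and $V_v(\theta)$ are the two halves of $\kappa\sqrt p\,Wx$, for a fixed unit vector $x$ and a scalar $\kappa\le X^{O(H)}$. Each sum $\sum_u\beta_uV_u(\theta)$ is likewise one half of such a vector. Thus $J$ is the expectation over $z$ of a sum of $X^{O(H)}$ terms $\ell(Wx)$, each with $\ell$ convex on $\R^{2p}$. The factor $\sqrt p$ cancels the normalization in $|\cdot|$. By \eqref{eq:supconv}, each $\ell$ is therefore bounded by $X^{O(H)}$ on $2\B^{2p}$. Being convex, it is $X^{O(H)}$-Lipschitz on $\B^{2p}$. Multiply all the terms by a common factor $X^{-O(H)}$ that makes them $(1/m)$-Lipschitz.

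With probability $\frac12$ the encoder emits a uniformly random one of these terms. Otherwise it emits $(e_j,\dist(\cdot,\mathcal K_j))$ for a uniform $j\in[m]$. Then
\[
    L_\D(W)=\tfrac12L'(W)+\frac1{2m}\sum_j\dist(We_j,\mathcal K_j),
\]
where $L'$ is $(1/m)$-Lipschitz and equals $X^{-O(H)}J$ on $\mathcal K$. The sum of distances is at least $\dist(W,\mathcal K)$, so projecting onto $\mathcal K$ does not increase $L_\D$. We map $W$ to the assignment stored in its projection. For a suitable $\delta=X^{-O(H)}$, this assignment minimizes $J$ to within $X^{-15H}$.
\end{proof}

\subsection{From algorithms to circuits}

Digits can only represent steps whose coordinates are bounded. The next standard lemma, proved in Appendix~\ref{app:upper}, supplies coordinates in which this is nearly true.

\begin{lemma}\label{lem:frame}
Let $K\ge2$ and $n\ge CK^2b$. There are $1\le M\le CK^3$ and a linear map $U:\R^b\to\R^n$ with $|Uw|=\|w\|$ for all $w$, such that $|Uw-M\clip(Uw/M)|\le\frac14$ whenever $\|w\|\le K$.
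\end{lemma}

We write $U^\dagger=U^\top/n$. Then $U^\dagger U=I$ and $\|U^\dagger y\|\le|y|$.

\begin{proof}[Proof of Theorem~\ref{thm:compile}]
The case $k=1$ is handled by tabulation in Appendix~\ref{app:upper}. Let $k\ge2$ and $p=\lfloor k/2\rfloor$; a spare output can be ignored. Apply Lemma~\ref{lem:frame} with $n=pr$, where $r=O(K^2\lceil b/k\rceil)$, and identify $\R^n$ with $\R^{p\times r}$. Set
\[
    Q=\lceil20K^2M\rceil,\quad P=(2Q)^r,\quad X=P^{12},\quad H=2T,\quad \gamma_t=\frac{\tau_t}{8K^2},
\]
and let $\Theta$ consist of the multiples of $X^{-T}$ in $[0,1)$. Since $\log X=O(r\log K)$, Lemma~\ref{lem:circuit} will give the claimed accuracy.

\emph{Step 1: packing a row into one number.}
Call a sequence $y_0=0,y_1,\dots,y_{t-1}\in\R^r$ \emph{admissible} if $\|y_s-y_{s-1}\|_\infty\le M\tau_s$ for all $s$. Let $\dig(x)=\lfloor x\rfloor\bmod Q$. For a fixed shift $\theta$, the \emph{address} of the sequence is
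\begin{equation}\label{eq:address}
    A=\sum_{s=1}^{t-1}\sum_{j=1}^rP^{\,t-1-s}(2Q)^{j-1}\dig\big(y_s[j]/\gamma_s+\theta\big).
\end{equation}
We claim that two admissible sequences, with addresses $A$ and $A'$, satisfy
\begin{equation}\label{eq:stable}
    \|y_{t-1}-y'_{t-1}\|_\infty\le\gamma_{t-1}+10M\tau_{t-1}|A-A'| .
\end{equation}

Suppose that $\|y_{s-1}-y'_{s-1}\|_\infty\le\gamma_{s-1}$, as is the case for $s=1$. Then
\[
    \|y_s-y'_s\|_\infty/\gamma_s\le K+16K^2M<Q-1 .
\]
If the digits at time $s$ agree, the integer parts must therefore agree too, and $\|y_s-y'_s\|_\infty\le\gamma_s$. By induction, \eqref{eq:stable} holds when all the digits agree. Otherwise, let $s$ be the first time at which they differ. Using $\tau_{s'}\le K^{t-1-s'}\tau_{t-1}$, we get
\[
    \|y_{t-1}-y'_{t-1}\|_\infty\le\gamma_{s-1}+2M\sum_{s'=s}^{t-1}\tau_{s'}\le5M\tau_{t-1}K^{t-1-s}.
\]
The digits are smaller than $Q$ and the base is $2Q$, so $|A-A'|\ge\frac12P^{t-1-s}$. As $P\ge K$, this proves \eqref{eq:stable}.

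For $\alpha\in\R$ and $j\in[r]$, define
\[
    \unpack_{t,\theta}(\alpha)[j]=\inf\big\{y_{t-1}[j]+10M\tau_{t-1}|\alpha-A|\big\},
\]
with the infimum over admissible sequences. Each coordinate is $10M\tau_{t-1}$-Lipschitz in $\alpha$. By \eqref{eq:stable}, every admissible sequence satisfies
\begin{equation}\label{eq:unpack}
    \|\unpack_{t,\theta}(A)-y_{t-1}\|_\infty\le\gamma_{t-1}.
\end{equation}
Applied row by row, $\unpack_{t,\theta}$ is a map $\R^p\to\R^{p\times r}$ with the same Lipschitz constant in $|\cdot|$.

\emph{Step 2: the circuit.}
For $t\in[T]$ and $j\in[r]$ there is a step node $(t,j)$ of height $2t$ and age $1$. Given an assignment, let $S_t\in[-1,1]^{p\times r}$ have columns $V_{(t,j)}$, and put
\[
    Y_t=\sum_{s\le t}M\tau_sS_s,\qquad w_t=U^\dagger Y_t .
\]
Every row of $Y_0,\dots,Y_{t-1}$ is an admissible sequence. Let $A_t(\theta)\in\R^p$ list the addresses of the rows.

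For $1\le s<t\le T$ and $j\in[r]$ there is a digit node $(s,t,j)$ of height $s+t$ and age $a=t-s$. Let $\rho_a=X^{-a/2}$. Let $\sigma_a:\R\to[0,1]$ agree with $\dig/Q$, except that it interpolates linearly on each interval $[i-\rho_a,i]$ with $i\in\mathbb Z$. The node has parents $(s',j)$ for $s'\le s$. Its input and gate are
\[
    \phi=\frac{Y_se_j}{\gamma_s\rho_a},\qquad G(\phi,\theta,z)=\sigma_a(\rho_a\phi+\theta)\quad\text{entrywise}.
\]
The gate is $1$-Lipschitz. The edge from $(s',j)$ has gap $a+2(s-s')$, and its coefficient is at most $8K^2M\cdot K^{s-s'}X^{a/2}\le X^{a+2(s-s')}$.

The step node $(t,j)$ has parents $(s,t,j')$ for all $s<t$ and $j'\in[r]$. Its input is $P\widetilde A_t(\theta)$, where $\widetilde A_t(\theta)$ is given by \eqref{eq:address} with the digits replaced by $QV_{(s,t,j')}(\theta)$. The edge from $(s,t,j')$ has gap $t-s$ and coefficient at most $P^{t-s+1}\le X^{t-s}$. The gate returns column $j$ of
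\[
    \frac{U\big(g_t(\widehat w,z)-\widehat w\big)}{M\tau_t},\qquad\text{where }\ \widehat w=U^\dagger\unpack_{t,\theta}(\phi/P).
\]
Taking one column increases $|\cdot|$ by a factor of at most $\sqrt r$. So the Lipschitz constant of this gate is at most $10\sqrt r\,K(K+1)/P\le1$. The zero sequence has address $0$, so by \eqref{eq:unpack} its value at $\phi=0$ has norm at most $2\sqrt rK^T\le X^H$.

There are at most $rT^2$ nodes, and each touches at most $r+e$ edges of gap $e$. All the requirements of a circuit are met.

\emph{Step 3: near-minimizers are runs.}
Take an assignment given by Lemma~\ref{lem:circuit}. For any $x\in\R$, the values $\sigma_a(x+\theta)$ and $\dig(x+\theta)/Q$ differ for at most a $2\rho_a$ fraction of the shifts. Hence a digit node of age $a$ satisfies
\[
    \big|V_{(s,t,j)}-\dig(Y_se_j/\gamma_s+\theta)/Q\big|\le X^{-a}+\sqrt{2\rho_a}\le3P^{-3a}.
\]
The nodes of age $a$ have total coefficient at most $P^a$ in $\widetilde A_t$, so
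\[
    |\widetilde A_t-A_t|\le\sum_{a\ge1}3P^{-2a}\le4P^{-2}.
\]
Let $\widehat w(\theta)$ be the point used by the gates of round $t$. By \eqref{eq:unpack},
\begin{equation}\label{eq:what}
    \E_\theta\|\widehat w(\theta)-w_{t-1}\|\le\gamma_{t-1}+40M\tau_{t-1}P^{-2}\le2\gamma_{t-1}.
\end{equation}

Assume inductively that $w_0,\dots,w_{t-1}$ is the beginning of a run, and let
\[
    \Delta=\E_z\,g_t(w_{t-1},z)-w_{t-1},\qquad
    \widehat\Delta=\E_{\theta,z}\big[g_t(\widehat w(\theta),z)-\widehat w(\theta)\big].
\]
Continuing with exact steps gives a run, so $\|\Delta\|\le K\tau_t$. By \eqref{eq:what}, $\|\widehat\Delta-\Delta\|\le2(K+1)\gamma_{t-1}\le\tau_t/2$. The guarantee for the step nodes says that $|S_t-\clip(U\widehat\Delta/(M\tau_t))|\le1/X$. Since $\clip$ is $1$-Lipschitz, Lemma~\ref{lem:frame} applied to $\Delta/\tau_t$ gives
\[
    |M\tau_tS_t-U\Delta|\le\frac{M\tau_t}X+\frac{\tau_t}2+\frac{\tau_t}4\le\tau_t .
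\]
Applying $U^\dagger$ yields $\|w_t-w_{t-1}-\Delta\|\le\tau_t$, which completes the induction. So $w_0,\dots,w_T$ is a run on $\D$, and the decoder applies the output map to it.
\end{proof}

\appendix

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We use Sudakov's inequality, Dudley's entropy integral and the maximal inequality for finite classes; see \citet[Chapter~5]{Wai19}.

(a) Fix $W_1,\dots,W_N$ and let $k'=\max\{k,4\}$. The ellipsoid $\{(W_ix)_{i\le N}/\sqrt N:x\in\B^m\}$ has Gaussian width at most $(\frac1N\sum_i\|W_i\|_F^2)^{1/2}\le1$. By Sudakov's inequality it has a $\xi$-net of log-size $C/\xi^2$, for any $m$. The convex $1$-Lipschitz functions on $\B^k$ that vanish at $0$ have a uniform $\xi$-net of log-size $C_k\xi^{-k/2}$ \citep{Bro76}. Hence the vectors $\pm(\ell(W_ix))_{i\le N}$ have a $\xi$-net in $|\cdot|$ of log-size $C_k\xi^{-k'/2}$. Dudley's integral, truncated at $\alpha=N^{-2/k'}$, gives
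\[
    R_k(\nu)\le C\alpha+\frac{C_k}{\sqrt N}\int_\alpha^1\xi^{-k'/4}\,d\xi\le C_k'\,N^{-2/k'}\log N .
\]

(b) Draw $y_1,\dots,y_N$ independently and uniformly from $\{\pm1\}^N$, and let $\nu$ be uniform on $\pm y_1,\dots,\pm y_N$. Then
\begin{equation}\label{eq:matrix}
    R_k(\nu)\le\sup\frac1{N^2}\sum_{i,j}y_j[i]\,\ell_j(W_ix_j),
\end{equation}
where the supremum is over $m$, feasible $W_i$, vectors $x_j\in\B^m$, and $1$-Lipschitz functions $\ell_j$ on $\B^k$ that vanish at $0$.

Let $\xi\in(0,1]$ and $q=\lceil\xi^{-2}\rceil$. Let $\Phi\in\R^{q\times m}$ have independent $N(0,1/q)$ entries. For feasible $W$ and $x\in\B^m$, each of
\[
    \E\|W\Phi^\top\Phi x-Wx\|^2,\qquad \operatorname{Var}\|\Phi x\|^2,\qquad \operatorname{Var}\|W\Phi^\top\|_F^2
\]
is at most $2/q$. Let $W'$ and $x'$ be the projections of $W\Phi^\top$ and $\Phi x$ onto their unit balls. It follows that $\E\|W'x'-Wx\|\le3\sqrt{2/q}$. So for any choice of the $W_i$ and $x_j$, some $\Phi$ changes the entries $\ell_j(W_ix_j)$ by $O(\xi)$ on average. Up to an additive $O(\xi)$, we may thus take $m=q$ in \eqref{eq:matrix}.

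Now round each $W_i$ and $x_j$ to a $\xi$-net. Round each $\ell_j$ to multiples of $\xi$ on a $\xi$-net of $\B^k$. This changes every entry by $O(\xi)$. The logarithm of the number of resulting $N\times N$ matrices is at most
\[
    N\big((3/\xi)^k+(k+1)q\big)\log(3/\xi)\le N(C/\xi)^{k+3}.
\]
By the maximal inequality, $\E R_k(\nu)\le O(\xi)+\sqrt{2(C/\xi)^{k+3}/N}$. Take $\xi=CN^{-1/(k+5)}$. If this exceeds $1$, the claim is trivial, since $R_k(\nu)\le1$.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We give two averaging algorithms of width $d$ and apply Theorem~\ref{thm:compile}. Let $\Pi$ be the projection onto $\B^d$.

(a) Suppose that $\mu I\preceq\nabla^2f\preceq I$. The theorem is the case $\mu=\frac14$, and any other constant works equally well. Let
\[
    g_t(w,z)=\tfrac12\big(v-\nabla f(v,z)\big),\qquad v=\Pi(2w).
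\]
This is a $(1-\mu)$-contraction into $\B^d$. Its mean has a fixed point $w^\circ\in\B^d$, and $\Pi(2w^\circ)$ minimizes $F$. Put $\beta=1-\mu/2$ and $\tau_t=\frac\mu2\beta^{t-1}$ for $t\ge1$. By induction, every run satisfies $\|w_t-w^\circ\|\le\beta^t$. Hence $\|w_t-w_{t-1}\|\le2\beta^{t-1}=K\tau_t$ with $K=4/\mu$. The output $\Pi(2w_T)$ has excess loss at most $2\beta^T$, which is at most $\eps$ for $T=O(\mu^{-1}\log(1/\eps))$.

(b) Let $T=\lceil4/\eps^2\rceil$, $\eta=1/\sqrt T$, $\tau_t=\eps/(2T)$ for $t\ge1$, and $K=8T/\eps$. Let
\[
    g_t(w,z)=\arg\min_{v\in\B^d}\Big\{f(v,z)+\frac{\|v-w\|^2}{2\eta}\Big\},
\]
and let $F_\eta(w)$ be the expectation of the minimum value. By standard properties of the Moreau envelope, $g_t$ is $1$-Lipschitz, $F_\eta$ is convex and $(1/\eta)$-smooth, and $\E g_t(w,z)=w-\eta\nabla F_\eta(w)$. Also $F-\eta/2\le F_\eta\le F$ on $\B^d$.

The exact run is thus gradient descent on $F_\eta$. Its last iterate lies in $\B^d$ and has excess loss at most $\eta/2+1/(2\eta T)\le\eps/2$. Any other run stays within distance $\eps/2$ of the exact one, so $\Pi(w_T)$ is $\eps$-optimal. All runs stay in $2\B^d$, so their steps have length at most $4=K\tau_t$. Finally, $K^2T\log K=O(\eps^{-9})$.
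\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
For an $s\times b$ standard Gaussian matrix, the largest singular value exceeds $\sqrt s+\sqrt b+u$ with probability at most $e^{-u^2/2}$. For $s\ge b$, the same bound holds for the event that the smallest is below $\sqrt s-\sqrt b-u$ \citep{DS01}.

Let $\zeta=cK^{-4}$. There are at most $(e/\zeta)^{\zeta n}$ sets $I\subseteq[n]$ of size at most $\zeta n$. By a union bound, some $n\times b$ matrix $G$ has smallest singular value at least $\sqrt n/2$, and has all the corresponding row submatrices bounded by
\[
    \|G_I\|_{\rm op}\le\sqrt{\zeta n}+\sqrt b+\sqrt{2\zeta n\log(e/\zeta)}+2\le\frac{\sqrt n}{8K}.
\]
The last step holds for small $c$ and $n\ge CK^2b$. Put $U=\sqrt n\,G(G^\top G)^{-1/2}$ and $M=K/\sqrt\zeta$. Then $|Uw|=\|w\|$ and $\|U_I\|_{\rm op}\le\sqrt n/(4K)$. If $\|w\|\le K$, the entries of $Uw$ larger than $M$ in absolute value form a set $I$ of size at most $\zeta n$. The clipping error is at most $\|U_Iw\|/\sqrt n\le\frac14$.
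\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compile} for $k=1$]
Take a $\tau_T/(2K)$-net of $2\B^b$. As $\tau_T\ge K^{-T}$, it can have $N=K^{O(Tb)}$ points. The encoder emits the loss $\ell(u)=-u$ and the feature vector
\[
    x=\tfrac1{\sqrt2}\Big(1,\ \tfrac1{\sqrt{TN}}\big(g_t(a,z)\big)_{t,a}\Big),
\]
where $a$ ranges over the net. Let $\bar x=\E x$, so that $1/\sqrt2\le\|\bar x\|\le1$. Every $\delta$-minimizer $W$ is within $\sqrt{3\delta}$ of $\bar x/\|\bar x\|$, whose first entry is at least $1/\sqrt2$. Dividing $W$ by its first entry therefore recovers every $\E g_t(a,z)$ to within $O(\sqrt{\delta TN})$. This is at most $\tau_T/2$ for a suitable $\delta=K^{-O(Tb)}$. The decoder builds a run by taking $w_t$ to be the estimate at the net point nearest to $w_{t-1}$.
\end{proof}

The last lemma moves our reductions into the model of \citet{SK24}. It follows their idea of letting the reference matrix announce which loss to use.

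\begin{lemma}\label{lem:labels}
A reduction to $k$ outputs with accuracy $\delta\le1$ can be turned into one with $k+1$ outputs and accuracy $\delta/4$ that uses a single convex $1$-Lipschitz loss and the domain $\|W-W_0\|_F\le1$, for some $W_0$.
\end{lemma}

\begin{proof}
Let $\xi=\delta/16$. After subtracting constants, the Arzel\`a--Ascoli theorem lets us replace each loss by one of finitely many losses $\ell_1,\dots,\ell_N$, with uniform error $\xi$. Extend these to convex $1$-Lipschitz functions on $\R^k$. For a large $\Lambda$, define
\[
    \ell(u,s)=\max_{j\in[N]}\Big\{\ell_j(u)+\frac\xi N\Big(js-\frac{\Lambda j^2}2\Big)\Big\}.
\]
Encode $(x,\ell_j)$ as $x'=(\sqrt{1-\xi^2}\,x,\ \xi j/N)$. Let $W_0$ have one nonzero entry, equal to $\Lambda N/\xi$, in its last row and last column.

If $\|W-W_0\|_F\le1$, then $Wx'=(u,\Lambda j+s')$ with $\|u\|,|s'|\le1$. Moreover $\|u-W'x\|\le2\xi$, where $W'$ is the top left $k\times m$ block of $W$. For large $\Lambda$ the maximum is attained at $j$. So, up to a term independent of $W$, the value $\ell(Wx')$ is within $4\xi$ of the original loss of $W'$. Every feasible $W'$ arises from some feasible $W$. Hence, if $W$ is a $(\delta/2)$-minimizer of the new problem, then $W'$ is a $\delta$-minimizer of the original one. The loss $\ell$ is $2$-Lipschitz, and halving it completes the proof.
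\end{proof}

\end{document}
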